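# OVERSHOOT AND EXACT FLATNESS IN SURFACE RECONSTRUCTION VIA $L^1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surfaces reconstructed from point values in the plane by minimizing the total variation of the gradient are studied. Their shape is shown to depend on the norm applied to the Hessian. If this norm is linear on positive semidefinite matrices, as the nuclear norm is, then truncation to the range of the data and boundary values never increases the energy of the clamped problem. For every other norm, including the Frobenius and entrywise norms, suitable data with values 0 and 1 force an arbitrarily large overshoot. For the nuclear norm, flat regions are recovered exactly under a separation condition. Suppose that the data lie on a plane in a region sampled at resolution $h$, and that the data and boundary values above the plane are at distance at least $Lh$ from those below it. Then every minimizer coincides with the plane in that region, outside a layer of width $Lh$. The constant $L$ depends only on the fidelity weight. This covers arbitrary two-valued data and, for small $h$, piecewise affine surfaces with nonvanishing jumps along disjoint curves. Without the separation condition, exponential decay is proved.

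**Key words.** $L^1$-minimization, shape preservation, Gibbs phenomenon, bounded Hessian, nuclear norm, data reconstruction

**AMS subject classifications.** 41A29, 49N60, 65D17

## 1. Introduction.

A method for reconstructing terrains, buildings or images is expected to create no spurious peaks and to return a flat surface where the data are flat. Thin plate splines do not meet this expectation, since a jump in the data produces ripples on both sides. Lavery [12, 13] found in computations that the ripples disappear when the second derivatives are measured in $L^1$. Dobrev, Guermond, and Popov [9] placed this idea in the space of functions whose gradient has bounded variation. They minimized $\int|u_{xx}|+2|u_{xy}|+|u_{yy}|$ with continuous finite elements and made the same observation.

In one variable the observation is backed by theorems [3, 6]. In two variables there are convergence estimates [9, 11] and schemes assembled from univariate problems [15]. There is also a theory of the functional obtained by applying a Schatten norm to the Hessian [14], which covers existence, extreme points and density of piecewise linear functions [1, 2]. To our knowledge, none of this work decides whether a bivariate minimizer is free of oscillations. The tools that work for first-order total variation, namely the coarea formula and comparison between solutions, are missing. Second-order denoising with a quadratic fidelity term is in fact known to violate the maximum principle [5].

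The present paper gives two answers. The first is that the $L^1$-metric alone does not prevent oscillations. A maximum principle holds if the matrix norm is linear on the positive semidefinite cone, and otherwise there is no uniform bound at all (Theorem 2.3). The entrywise norm of [9, 13] and all Schatten norms except the nuclear norm belong to the second class.

The second answer is the main result (Theorems 3.1 and 3.3). With the nuclear norm, data lying on one side of a plane have a *finite range of influence* on a region where the data lie on that plane. Beyond a fixed number of sample spacings, every minimizer equals the plane. This number depends neither on the size of the data nor on the shape of the edges or the arrangement of the samples. Data on both sides of the plane are allowed if the two kinds are separated by the same distance. The result is stable: an energy excess $\delta$ causes a deviation of at most $C\delta$.

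The proof attaches a positive measure of bounded mass to each dyadic level of the minimizer. Wherever the minimizer leaves the plane, one of these measures concentrates at the sampling scale. An interaction estimate shows that such concentrations occupy a small area, and an energy estimate then excludes them. Several devices are borrowed. The truncation argument is a matrix form of Kato's inequality [4]; that truncation preserves bounded Hessians is due to Savaré [16], and the relation between the nuclear norm and the Laplacian is used in [2]. Concave test functions and contact sets go back to Moser and Aleksandrov [10]. The interaction functional is modeled on the interaction Morawetz estimate [7].

Section 2 sets up the problem and classifies the norms. Section 3 treats flat regions, and section 4 applies the results to surfaces and images. The appendix contains the proof of Theorem 3.1.

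## 2. The $L^1$-minimization problem.

**2.1. The model problem.** For an open set $D\subset\mathbb R^2$, let $X(D)$ be the space of functions whose distributional Hessian is a finite measure in $D$. These functions are continuous and belong to $W^{1,1}_{\rm loc}(D)$; see [2, 8]. Let $\Phi$ be a norm on symmetric $2\times2$ matrices, and write $H:K=\operatorname{tr}HK$. We are given finitely many distinct sites $x_i$, values $f_i$, and a weight $\beta\in(0,\infty]$. We set

$$J(u;D)=\int_D\Phi(D^2u),\qquad E(u;D)=J(u;D)+\beta\sum_{x_i\in D}|u(x_i)-f_i|. \tag{2.1}$$

The case $\beta=\infty$ means interpolation, so (2.1) contains both options of [9]. The functional $J$ is lower semicontinuous in $L^1_{\rm loc}$. It is invariant under dilations of the plane and under addition of affine functions. Open discs are denoted $B(x,r)$, and $B_r=B(0,r)$.

DEFINITION 2.1. *A function $u\in X(D)$ of finite energy is a $\delta$-minimizer in $D$, $\delta\ge0$, if $E(u;D)\le E(v;D)+\delta$ whenever $v\in X(D)$ and $v-u$ has compact support in $D$.*

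This property passes to open subsets of $D$. Let $\Omega$ be a bounded polygonal domain containing the sites. The *free problem* is to minimize $E(u;\Omega)$ over $X(\Omega)$. The *clamped problem* is to minimize $E(u;\mathbb R^2)$ over

$$X_0=\{u\in X(\mathbb R^2):u=0\text{ outside }\Omega\},$$

and its infimum is denoted $E_0$. A function $u\in X_0$ with $E(u;\mathbb R^2)\le E_0+\delta$ is called a *$\delta$-solution*; it is a $\delta$-minimizer in $\Omega$. For the nuclear norm the infimum is attained; see [2] and Remark A.1.

**2.2. Two reductions.** Fix $\chi\in C_c^\infty(B_1)$ with $\chi(0)=1$. Any perturbation $w$ can be made to vanish at the sites by subtracting $\sum w(x_i)\chi((\cdot-x_i)/r)$ with $r$ small, at a cost of at most $J(\chi;B_1)\sum|w(x_i)|$. Hence a $\delta$-minimizer for $\beta=\infty$ is also one for the finite weight $J(\chi;B_1)$. In estimates on $\delta$-minimizers we may therefore assume $\beta<\infty$. The next lemma lets us assume smoothness as well.

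LEMMA 2.1. *Let $u\in X(D)$ and let $K\subset D$ be compact. There are $u_k\in X(D)$, smooth near $K$ and equal to $u$ outside a compact subset of $D$, such that $u_k\to u$ uniformly and $J(u_k;D)\to J(u;D)$. If $u\ge0$, then $u_k\ge0$. If $\beta<\infty$ and $u$ is a $\delta$-minimizer, then $u_k$ is a $(\delta+o(1))$-minimizer.*

*Proof.* Take $u_k=(1-\zeta)u+\zeta(u*\varrho_k)$, where $\varrho_k$ are mollifiers and $\zeta\in C_c^\infty(D;[0,1])$ equals 1 near $K$. Then $D^2u_k=(1-\zeta)D^2u+\zeta(D^2u*\varrho_k)$ up to terms that tend to zero in $L^1$. Jensen's inequality and lower semicontinuity give the convergence of $J$. The other claims follow. ∎

**2.3. Truncation.** We call $\Phi$ *admissible* if there is a matrix $M$ such that $\Phi(H)=M:H$ for all $H\ge0$. Then $M$ is a subgradient of $\Phi$ at the identity $I$, so $|M:H|\le\Phi(H)$ for all $H$. Consequently

$$\Psi(H)=\Phi(H)+M:H$$

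is nonnegative and sublinear, and it vanishes when $H\le0$. The nuclear norm $|H|_*=|\lambda_1(H)|+|\lambda_2(H)|$ is admissible with $M=I$.

LEMMA 2.2. *Let $\Phi$ be admissible, $u\in X(D)$, and $\psi\in C^\infty(\mathbb R^2)$. Let $V\subset D$ be open, with $\{x\in V:u\ge\psi\}$ compact. Set $\tilde u=\min(u,\psi)$ in $V$ and $\tilde u=u$ elsewhere. Then*

$$J(\tilde u;D)\le J(u;D)+\int_V\Psi(D^2\psi).$$

*The same holds for $E$ if $f_i\le\psi(x_i)$ at the sites in $V$.*

*Proof.* Shrinking $V$, we may assume that $\overline V$ is a compact subset of $D$ and $u<\psi$ on $\partial V$. By Lemma 2.1 and lower semicontinuity we may assume that $u$ is smooth near $\overline V$. Let $\theta$ be smooth, concave and nondecreasing, with $\theta(s)=s$ for $s\le0$ and $\theta\le\epsilon$. In $V$, the function $v=\psi+\theta(u-\psi)$ satisfies

$$D^2v=\theta'D^2u+(1-\theta')D^2\psi+\theta''\,\nabla(u-\psi)\otimes\nabla(u-\psi).$$

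Thus $\Psi(D^2v)\le\Psi(D^2u)+\Psi(D^2\psi)$. Since $v-u$ has compact support in $V$, we have $\int_VM:D^2(v-u)=0$. Integrating and letting $\epsilon\to0$ proves the inequality. If $f_i\le\psi(x_i)$, truncation does not increase $|u(x_i)-f_i|$. ∎

The lemma applies to $\max(u,-\psi)$ by symmetry. Truncation by a constant costs nothing.

**2.4. The choice of the norm.**

THEOREM 2.3. *Let $\Phi$ be a norm and $\beta\in(0,\infty]$.*

1. *Assume that $\Phi$ is admissible and that $[a,b]$ contains $0$ and all $f_i$. Then replacing $u\in X_0$ by $\max(a,\min(u,b))$ does not increase $E(u;\mathbb R^2)$.*
2. *Assume that $\Phi$ is not admissible. There is $c_a>1$, depending only on $\Phi$, such that for every $K>0$ there are sites in $\Omega$ and values $f_i\in\{0,1\}$ for which*
$$u\in X(\Omega),\quad E(u;\Omega)\le c_aE_0\quad\Longrightarrow\quad\sup_\Omega|u|\ge K.$$

Part 2 applies to all minimizers of the free and clamped problems, and to all functions that are optimal for them within the factor $c_a$.

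*Proof.* For part 1, apply Lemma 2.2 with the constants $b+\epsilon$ and $a-\epsilon$, and let $\epsilon\to0$.

For part 2, put $n=(\cos\vartheta,\sin\vartheta)$, $m=\int_0^{2\pi}\Phi(n\otimes n)\,d\vartheta$, and $\gamma=m-\pi\Phi(I)$. If $M$ is a subgradient of $\Phi$ at $I$, then

$$\gamma=\int_0^{2\pi}\big(\Phi(n\otimes n)-M:n\otimes n\big)\,d\vartheta,$$

and the integrand is nonnegative. If it vanished identically, the spectral theorem and the triangle inequality would give $\Phi(H)=M:H$ for all $H\ge0$. Hence $\gamma>0$.

After a translation and a dilation, $\overline B_3\subset\Omega$. Let $0<\epsilon<1/2$. Place $q\ge\epsilon^{-2}$ equally spaced sites with value 1 on the circle $r=1$, and $q$ such sites with value 0 on the circle $r=1+\epsilon$. These data are interpolated by

$$u_0=1+\frac{1-r^2}{2\epsilon}\quad(r\le1),\qquad u_0=\frac{(1+\epsilon-r)^+}{\epsilon}\quad(r\ge1).$$

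This function is $C^1$ across $r=1$. The disc, the ring and the outer crease contribute $\pi\Phi(I)/\epsilon$, $m$, and $(1+\epsilon)m/\epsilon$ to $J$. Therefore

$$E_0\le(2m-\gamma)/\epsilon+2m. \tag{2.2}$$

Using a partition of unity, choose a smooth periodic $\Sigma(\vartheta)$ in the unit ball of the dual norm such that $s=\Sigma:n\otimes n$ satisfies $\int s\,d\vartheta\ge m-\gamma/4$. Let $\zeta(r)$ be piecewise linear, with values $0,-1,1,0$ at $r=\frac12,1,1+\epsilon,2$, and zero outside $[\frac12,2]$. Put $\sigma=\zeta\Sigma$. Since $\int|\zeta'|=4$, the measure $\operatorname{div}\operatorname{div}\sigma$ equals $\zeta''s$ up to a term of bounded mass. Integration by parts gives, with $C$ independent of $\epsilon$,

$$J(u;\Omega)\ge\int\sigma:D^2u\ge\frac2\epsilon\int_0^{2\pi}s\,\big[u(n)-u((1+\epsilon)n)\big]\,d\vartheta-C\sup|u|.$$

By the trace inequality for $\nabla u\in BV$, the variation of $u$ along either circle is at most $C(J(u;\Omega)+\sup|u|)$. The mean deviation of $u$ from the prescribed value on either circle is thus at most $Cq^{-1}(E(u;\Omega)+\sup|u|)$. It follows that

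$$(1+C\epsilon)E(u;\Omega)\ge(2m-\gamma/2)/\epsilon-C\sup|u|. \tag{2.3}$$

Take $1<c_a<(2m-\gamma/2)/(2m-\gamma)$. If $E(u;\Omega)\le c_aE_0$, then (2.2) and (2.3) give $\sup|u|\ge c/\epsilon$ for small $\epsilon$. ∎

*Remark* 2.1. The proof shows that $\Phi$ is admissible if and only if $m=\pi\Phi(I)$. For the entrywise norm these numbers are $2\pi+4$ and $2\pi$. For the Schatten $p$-norm they are $2\pi$ and $2^{1/p}\pi$. The sites in part 2 have strongly varying spacing, which is the multiscale setting of [13].

## 3. Flat regions.

From now on $\Phi$ is the nuclear norm. The letters $c$ and $C$ denote positive constants that depend only on $\beta$, and $\ell$ is an affine function.

DEFINITION 3.1. *The sites are $h$-dense in an open set $U$ if every closed disc of radius $h$ contained in $U$ contains a site. The data are $(\ell,h)$-flat in $U$ if, in addition, $f_i=\ell(x_i)$ at all sites in $U$.*

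**3.1. The one-sided estimate.**

THEOREM 3.1. *There is $L_0=L_0(\beta)$ with the following property. If the data are $(\ell,h)$-flat in $B=B(x_0,L_0h)$ and $u$ is a $\delta$-minimizer in $B$, then*

$$u(x_0)-\ell(x_0)\le C\Big(\delta+\sup_B(\ell-u)^+\Big).$$

*The same holds with $u-\ell$ and $\ell-u$ exchanged. In particular, $u(x_0)=\ell(x_0)$ if $\delta=0$ and $u-\ell$ does not change sign in $B$.*

*Proof.* The proof is given in the appendix. ∎

The size of $(u-\ell)^+$ in $B$ does not enter this estimate. This is what distinguishes it from a decay estimate.

**3.2. Arbitrary data.** When nothing is known about signs, we obtain the following.

PROPOSITION 3.2. *If the data are $(\ell,h)$-flat in $B=B(x_0,R)$ and $u$ is a $\delta$-minimizer in $B$, then*

$$|u(x_0)-\ell(x_0)|\le2e^{-cR/h}\sup_B|u-\ell|+C\delta.$$

*Proof.* We may assume that $\ell=0$, $B=B_3$, and $u$ is smooth near $\overline B_2$, with $0<m:=\sup_B|u|<\infty$. Suppose first that $h$ is small. Let $\eta\in C_c^\infty(B_2;[0,1])$ equal 1 on $B_1$. Comparing $u$ with $(1-\eta^2)u$ gives

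$$Z:=\int\eta^2|D^2u|_*+\beta\sum\eta(x_i)^2|u(x_i)|\le\delta+Cm+C\|\eta\nabla u\|_{L^2}.$$

Integration by parts gives $\|\eta\nabla u\|_{L^2}^2\le mZ+Cm^2$. Hence $Z\le C(m+\delta)$.

The set $B_1\setminus B_{1/2}$ contains at least $c/h$ disjoint concentric annuli of width $204h$. One of them carries energy at most $Ch(m+\delta)$. Lemma A.1, applied to $\pm u$, shows that $|u|<\theta:=Ch(m+\delta)$ on its middle circle. By Lemma 2.2, replacing $u$ by $\max(u,-\theta)$ inside this circle yields a $\delta$-minimizer. Theorem 3.1 then gives $u(0)\le C(\theta+\delta)$, and $-u(0)$ is bounded in the same way.

Undoing the scaling, we find $L_1=L_1(\beta)$ such that

$$|u(x)|\le\tfrac12\sup_{B(x,L_1h)}|u|+C\delta\qquad\text{whenever }B(x,L_1h)\subset B.$$

Iterating $\lfloor R/(L_1h)\rfloor$ times proves the claim. ∎

**3.3. Exact recovery.** The sign condition of Theorem 3.1 concerns the minimizer. We now replace it by a condition on the data and the boundary values.

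THEOREM 3.3. *There is $L=L(\beta)$ with the following property. Let $D$ be bounded and open, and let $u\in C(\overline D)$ be a $\delta$-minimizer in $D$. Let $S^+,S^-\subset\overline D$ be compact sets, one of which may be empty, whose union $S$ contains $\partial D$. Assume that*

1. *the data are $(\ell,h)$-flat in $D\setminus S$;*
2. *$\pm(f_i-\ell(x_i))\ge0$ at the sites in $S^\pm$, and $\pm(u-\ell)\ge0$ on $S^\pm\cap\partial D$;*
3. *$\operatorname{dist}(S^+,S^-)\ge Lh$.*

*Then $|u(x)-\ell(x)|\le C\delta$ for every $x\in D$ with $\operatorname{dist}(x,S)\ge Lh$.*

*Proof.* Normalize $\ell=0$ and $h=1$, and let $L\ge8L_0$. Put $d=\operatorname{dist}(\cdot,S^+)\in[0,\infty]$ and

$$W=\{x\in\overline D:|d(x)-L/2|\le L_0\}.$$

This set is at distance at least $3L/8$ from $S$. Let $\theta_0=\max_W|u|$, with $\theta_0=0$ if $W$ is empty, and let $\theta>\theta_0$. Define

$$\tilde u=\max(u,-\theta)\ \text{ on }\{d\le L/2\},\qquad\tilde u=\min(u,\theta)\ \text{ on }\{d\ge L/2\}.$$

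The data and boundary values are nonnegative on the first set and nonpositive on the second, and $|u|<\theta$ on their interface. By Lemma 2.2, $\tilde u$ is a $\delta$-minimizer. It equals $u$ on $W$.

Let $y\in D$ satisfy $\operatorname{dist}(y,S)\ge L_0$. Either $y\in W$, or $B(y,L_0)$ lies in one of the two sets above. In the latter case $\tilde u\ge-\theta$ or $\tilde u\le\theta$ on this disc, and Theorem 3.1 applies. In all cases

$$|\tilde u(y)|\le C(\theta+\delta). \tag{3.1}$$

For $x\in W$, (3.1) holds throughout $B(x,L/4)$. Proposition 3.2 therefore gives

$$\theta_0\le Ce^{-cL}(\theta+\delta)+C\delta.$$

Fix $L$ so that $Ce^{-cL}\le1/2$. Letting $\theta\downarrow\theta_0$, we obtain $\theta_0\le C\delta$.

Finally, let $\operatorname{dist}(x,S)\ge L$. On $B(x,L_0)$ we have $d>L/2$, so $u\ge\tilde u\ge-C(\theta+\delta)$ by (3.1). Theorem 3.1, now applied to $u$, gives $u(x)\le C(\theta+\delta)$. Letting $\theta\downarrow\theta_0$ finishes the proof. ∎

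## 4. Surface and image reconstruction.

In this section $u$ is a $\delta$-solution of the clamped problem for the nuclear norm, and the sites are $h$-dense in $\Omega$.

**4.1. Two-valued data.** No regularity of the underlying shape is needed in the first application.

COROLLARY 4.1. *Let $f_i\in\{0,1\}$. If $B(x,Lh)\subset\Omega$ and all sites in this disc carry the same value $v$, then $|u(x)-v|\le C\delta$.*

*Proof.* Let $S$ consist of $\partial\Omega$ and the sites carrying the other value. Apply Theorem 3.3 with $S=S^+$ if $v=0$ and $S=S^-$ if $v=1$. ∎

By Theorem 2.3, some exact solution takes values in $[0,1]$. This solution has no overshoot, and it is exact away from a layer of width $Lh$ along the edges and $\partial\Omega$.

**4.2. The pyramid test case.** In [9, section 4.1], $\Omega=(0,1)^2$ and the data are sampled from a function $f$ of $r=\max(|x-\frac12|,|y-\frac12|)$. It equals $5/3$ for $r\le1/8$, equals 1 for $1/8<r\le5/16$, and equals $16(1/2-r)/3$ beyond. Its graph has six planar faces.

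For each face let $S$ be the complement in $\overline\Omega$ of its interior. The whole graph lies below the plane of the top face and below the plane of each sloping face, so $S=S^-$ in these five cases. For the terrace, take $S^+=\{r\le1/8\}$ and $S^-=\{r\ge5/16\}$. If $Lh\le3/16$, Theorem 3.3 shows that every exact solution equals $f$ at distance at least $Lh$ from the boundaries of the faces.

**4.3. Piecewise affine data with jumps.** Let $\Gamma$ be a finite union of disjoint piecewise smooth Jordan curves in $\Omega$. Let $f$ be affine on each component of $\Omega\setminus\Gamma$ and zero near $\partial\Omega$. Assume that at each point of $\Gamma$ the two one-sided values of $f$ differ, and that $f$ takes one of them.

COROLLARY 4.2. *Let $f_i=f(x_i)$. If $h$ and $\delta$ are small enough, depending on $f$, $\Omega$ and $\beta$, then $|u-f|\le C\delta$ at all points of $\Omega$ at distance at least $Lh$ from $\Gamma\cup\partial\Omega$.*

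*Proof.* Truncate $u$ at $\pm(\sup|f|+1)$. The result is a $\delta$-solution by Theorem 2.3, and it equals $u$ wherever it differs from $f$ by less than 1. So we may assume $|u|\le\sup|f|+1$.

Choose $r>0$ so that the closed $2r$-neighborhoods of the curves are disjoint and lie in $\Omega$, and so that on each of them the two adjacent affine pieces are nowhere equal. Let $P$ be a component of $\Omega\setminus\Gamma$, with $f=\ell$ on $P$. Put $D=\{x\in\Omega:\operatorname{dist}(x,P)<r\}$ and $S=\overline D\setminus P$. Assign the part of $S$ near each curve to $S^+$ or $S^-$ according to the sign of the jump, and assign $S\cap\partial\Omega$ to $S^+$.

On $\partial D\cap\Omega$, Proposition 3.2 with $R=r$ shows that $|u-f|$ is uniformly small when $h$ and $\delta$ are small. Thus $u-\ell$ has the sign of $f-\ell$ there, and Theorem 3.3 applies. ∎

*Remark* 4.1. These results apply to a finite element function in $X_0$, with $\delta$ equal to its energy excess over $E_0$. Let $\Omega$ be a rectangle and $\beta<\infty$. Dilation, mollification and interpolation show that the least excess over continuous cubic elements tends to zero when the mesh is uniformly refined and the sites are kept fixed. This holds for every norm, so the overshoot of Theorem 2.3 also appears on fine meshes. We make no claim about the size of $\delta$ when the mesh is as coarse as the data.

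## 5. Conclusion.

Whether $L^1$-reconstruction in two variables oscillates depends on the matrix norm. The entrywise and Frobenius norms allow unbounded overshoot. The nuclear norm has a maximum principle, and it recovers flat regions exactly when the data above and below their plane are separated. We have not settled whether this separation is necessary. Where it fails, for instance for the middle gray level at a triple junction, we prove only the exponential decay of Proposition 3.2. We have also not tried to obtain a realistic value of $L$.

## Appendix. Proof of Theorem 3.1.

We need four lemmas. For a smooth function $u$, let

$$N=\tfrac12\big(|D^2u|_*-\Delta u\big)$$

be the sum of the negative parts of the eigenvalues of $D^2u$. We write $u_{\tau\tau}=D^2u\,\tau\cdot\tau$, so that $u_{\tau\tau}\ge-N$ for every unit vector $\tau$. Let $\bar u(r)$ be the mean of $u$ over $\partial B(z,r)$, and let $\tau$ be the unit angular direction about $z$. Polar coordinates give

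$$2\pi\big(\bar u(r)-u(z)\big)=\int_{B(z,r)}u_{\tau\tau}\ge-\int_{B(z,r)}N. \tag{A.1}$$

The first lemma says that a function which rises between the sites must bend downward, and that it does so at heights comparable to the amount of bending.

LEMMA A.1. *Let $u$ be smooth near $\overline B=\overline B(x,101h)$, with $u(x)>0$, and let every closed disc of radius $h$ in $\overline B$ contain a site. Then there is $t\ge u(x)$ such that either $u(x_i)\ge t/2$ at some site in $\overline B$, or*

$$\int_{\overline B\cap\{u\le2t\}}N\ge ct.$$

*Proof.* Normalize $x=0$ and $h=1/100$. Choose sites $p_1,p_2,p_3$ within $1/100$ of the cube roots of unity. Their triangle $T$ contains $B_{0.49}$ and has diameter less than 2. Put

$$Y=\bigcup_j[0,p_j],\qquad K=\bigcup_j\operatorname{conv}\big(\{p_j\}\cup\overline B_{1/4}\big)\subset T,\qquad t=\max_Yu,\qquad\gamma=\tfrac1{44}.$$

Assume that $u(p_j)<t/2$ for all $j$.

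*Case* 1: *$u(w)>(1+\gamma)t$ for some $w\in K$.* Then $w\notin Y$, and $w$ lies in a triangle $T'=\operatorname{conv}(0,p_i,p_j)$. The disc $\overline B_{1/4}$ and the third vertex of $T$ are at distance at least $0.24$ from the line $p_ip_j$. By the definition of $K$, the triangle $p_iwp_j$ therefore has an angle of at least $1/10$ at $p_i$ or at $p_j$. Hence the unit vectors $\xi$ with

$$\xi\cdot w<\min(\xi\cdot p_i,\xi\cdot p_j)$$

form an arc of length at least $1/10$.

Let $s\in(t,(1+\gamma)t)$ be a regular value of $u$. For $\xi$ in this arc, let $z$ minimize $\xi\cdot z$ over $T'\cap\{u\ge s\}$. The point $z$ lies neither on $Y$ nor on $[p_i,p_j]$, so it is interior to $T'$. Thus $u(z)=s$, $\nabla u(z)/|\nabla u(z)|=\xi$, and $u_{\tau\tau}(z)\le0$, where $\tau$ is the unit tangent to the level curve. Along this curve the map $\nabla u/|\nabla u|$ has speed $|u_{\tau\tau}|/|\nabla u|$. The area formula gives

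$$\int_{T\cap\{u=s\}}\frac N{|\nabla u|}\,d\mathcal H^1\ge\frac1{10}.$$

By Sard's theorem and the coarea formula, $\int_{T\cap\{u\le2t\}}N\ge\gamma t/10$.

*Case* 2: *$u\le(1+\gamma)t$ on $K$.* Choose a vertex $p$ and $z\in[0,p]$ with $u(z)=t$; then $z\ne p$. The discs

$$U_s=p+s\big(\overline B(-p/10,1/10)-p\big),\qquad0<s\le1,$$

lie in $K$, and $z$ is the center of $U_\lambda$ for some $\lambda\in(0,10/11]$. The Green function of $[0,1]$ satisfies $0\le G(\lambda,s)\le s$, and $|y-p|^2\le2$ for $y\in U_1$. Hence

$$u(p+\lambda(y-p))\le(1-\lambda)u(p)+\lambda u(y)+2\int_0^1s\,N(p+s(y-p))\,ds.$$

Average over $y\in U_1$. The last term becomes $2|U_1|^{-1}\int_0^1s^{-1}\int_{U_s}N\,dx\,ds$. This is at most $C\int_KN$, because $x\in U_s$ forces $|x-p|/2\le s\le2|x-p|$. By (A.1), $u(z)$ exceeds the mean of $u$ over $U_\lambda$ by at most $\int_KN$. Therefore

$$t\le\Big(\frac{1-\lambda}2+\lambda(1+\gamma)\Big)t+C\int_KN\le\frac{43}{44}\,t+C\int_KN.$$

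Since $K\subset\{u\le2t\}$, the lemma follows. ∎

We next normalize the theorem. Let $\ell=0$, $\beta<\infty$, and $B=B_4$, so that $h=4/L_0$ is a small number to be chosen. Let $\theta>\sup_B(-u)^+$. Fix a smooth convex $\psi\ge0$ that vanishes on $B_3$ and is at least 1 outside $B_{7/2}$. By Lemma 2.2, $\max(u,-\theta\psi)$ is a $(\delta+C\theta)$-minimizer. It is nonnegative in $B_3$ and no smaller than $u$. We smooth it by Lemma 2.1 and divide it by $2(\delta+C\theta)$. It thus suffices to prove $u(0)\le C$ under the following assumption:

$$u\ge0\text{ is smooth near }\overline B_2\text{ and is a 1-minimizer in }B_2,\text{ where the data are }(0,h)\text{-flat}. \tag{A.2}$$

All sums over $i$ below run over the sites in $B_2$.

LEMMA A.2 (duality). *Under* (A.2) *there are a measurable matrix field $A$ with $0\le A\le2I$ and numbers $\mu_i$ such that*

$$\int A:D^2w=\sum\mu_iw(x_i)\qquad\forall w\in C_c^\infty(B_2), \tag{A.3}$$

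$$A:D^2u=e-2N,\qquad\mu_iu(x_i)=\beta u(x_i)-e_i, \tag{A.4}$$

*where $e\ge0$, $e_i\ge0$, and $\int e+\sum e_i\le1$.*

*Proof.* Equip the pairs $(H,(r_i))$, with $H$ an integrable symmetric matrix field on $B_2$, with the norm $\int|H|_*+\beta\sum|r_i|$. The pair $(D^2u,(u(x_i)))$ has norm $E(u;B_2)$. Its distance from the subspace $\{(D^2w,(w(x_i))):w\in C_c^\infty(B_2)\}$ is at least $E(u;B_2)-1$.

The Hahn–Banach theorem gives a functional $(\sigma,(\mu_i))$, with $-I\le\sigma\le I$ and $|\mu_i|\le\beta$, that vanishes on this subspace and is at least $E(u;B_2)-1$ at the pair. Set $A=I-\sigma$, $e=|D^2u|_*-\sigma:D^2u$, and $e_i=(\beta-\mu_i)u(x_i)$. Since $\int\Delta w=0$, all claims follow. ∎

For integers $k\ge0$ and for $s\ge0$ define

$$F_k(s)=\frac{v-1}{v-1+2^k},\qquad v=\sqrt{1+s}.$$

This function is increasing and concave in $s$, and nonincreasing in $k$. We have

$$F_k'=\frac{2^k}{2v(v-1+2^k)^2},\qquad-F_k''\ge\frac{F_k'}{2v^2},\qquad v-1+2^k\ge\max(v,2^k).$$

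Consequently

$$F_k\le\min(1,2^{-k}v),\qquad F_k'\le2^{-k},\qquad\frac{(F_k')^2}{|F_k''|}\le\min(2^{-k}v,2^k/v), \tag{A.5}$$

$$F_k'(s)\ge4^{-k}/96\qquad\text{for }0\le s\le8\cdot4^k. \tag{A.6}$$

Put $\phi_k=F_k(u)$ and $\omega_k=\min(2^{-k}\sqrt{1+u},\,2^k/\sqrt{1+u})$. Note that $\sum_k\omega_k\le4$. With $\boldsymbol\delta_x$ the Dirac mass at $x$, define the nonnegative measures

$$G_k=g_k\,dx+\beta\sum\phi_k(x_i)\boldsymbol\delta_{x_i},\qquad g_k=2F_k'(u)N+|F_k''(u)|\,A\nabla u\cdot\nabla u.$$

Since $A^2\le2A$, (A.5) implies

$$|A\nabla\phi_k|^2\le2\omega_kg_k. \tag{A.7}$$

LEMMA A.3. *Assume* (A.2) *and $101h<1/2$.*

1. *For all $\zeta\in C_c^\infty(B_2)$,*
$$\Big|\int\zeta\,dG_k-\int\phi_kA:D^2\zeta-2\int A\nabla\phi_k\cdot\nabla\zeta\Big|\le2^{-k}\sup|\zeta|. \tag{A.8}$$
2. *For all $\eta\in C_c^\infty(B_2;[0,1])$, with $C_\eta$ depending only on $\eta$,*
$$\int\eta^2dG_k\le C_\eta\int_{\operatorname{supp}\eta}\min\big(1,2^{-k}\sqrt{1+u}\big). \tag{A.9}$$
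3. *There is $c_0=c_0(\beta)>0$ such that, if $x\in B_1$ and $u(x)\ge4^j$ for an integer $j\ge0$, then $G_k(\overline B(x,101h))\ge c_0$ for some $k\ge j$.*

*Proof.* Take $w=\zeta\phi_k$ in (A.3). By (A.4), $A:D^2\phi_k=F_k'(u)e-g_k$. Since $F_k(s)\le2^{-k}s$, we also have $0\le(\beta-\mu_i)\phi_k(x_i)\le2^{-k}e_i$. This proves (A.8).

Take $\zeta=\eta^2$ in (A.8). By (A.7), the gradient term is at most $\frac12\int\eta^2g_k+C\int\omega_k|\nabla\eta|^2$. Each of $\phi_k$, $\omega_k$ and $2^{-k}$ is bounded by the integrand on the right of (A.9). This proves part 2.

For part 3, take $t$ from Lemma A.1 and choose $k\ge j$ with $4^k\le t<4^{k+1}$. In the first alternative, (A.6) gives $\beta\phi_k(x_i)\ge\beta/192$. In the second, it gives $g_k\ge4^{-k}N/48$ on $\{u\le2t\}$. ∎

The last lemma concerns a family of measures that is approximately increasing when tested against convex functions. It bounds the area on which some member of the family concentrates, independently of the number of members.

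LEMMA A.4 (interaction estimate). *Let $0<\rho\le1/2$. Let $0\le M_1\le\dots\le M_n\le2I$ be measurable matrix fields and let $\nu_1,\dots,\nu_n$ be nonnegative measures of mass at most $\Lambda$, all compactly supported in $B_2$. Assume that for all $j$ and all $\zeta\in C^\infty(\mathbb R^2)$,*

$$\Big|\int M_j:D^2\zeta-\int\zeta\,d\nu_j\Big|\le\Lambda\|\zeta\|_{W^{1,1}(B_2)}+\rho^2\|\zeta\|_{C^1(\overline B_2)}. \tag{A.10}$$

*Then*

$$\int_{\mathbb R^2}\max_j\nu_j(B(y,\rho))^2\,dy\le C_\Lambda\,\rho\log(1/\rho).$$

*Proof.* Constants in this proof depend on $\Lambda$. Put $M_0=0$, $\nu_0=0$, and

$$d_j=\operatorname{div}\operatorname{div}M_j,\qquad r_j=d_j-\nu_j,\qquad m_j=\operatorname{tr}(M_j-M_{j-1})\ge0.$$

Then $\sum_j\int m_j\le C$. The kernel $\kappa(z)=\sqrt{\rho^2+|z|^2}$ is even and convex. It satisfies

$$|\nabla\kappa|\le1,\qquad|D^2\kappa|\le\frac C\kappa,\qquad|D^3\kappa|\le\frac C{\kappa^2},\qquad D^2\kappa\ge\frac c\rho I\ \text{ on }B_{4\rho}.$$

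Applying (A.10) to translates of $\kappa$ and of its first and second derivatives, we get

$$\|\kappa*d_j\|_{C^1(\overline B_2)}\le C,\qquad\sup_{B_2}|D^2\kappa*r_j|\le C\log(1/\rho).$$

Using (A.10) once more, we see that $Q_j=\langle d_j,\kappa*d_j\rangle$ satisfies $|Q_j|\le C$. Since $\kappa$ is even,

$$Q_j-Q_{j-1}=\int(M_j-M_{j-1}):\big(D^2\kappa*(d_j+d_{j-1})\big).$$

Insert $d_j=\nu_j+r_j$ and sum over $j$. Both $M_j-M_{j-1}$ and $D^2\kappa$ are positive semidefinite, so

$$\mathcal I:=\sum_j\int m_j(x)\,(\nu_j+\nu_{j-1})(B(x,4\rho))\,dx\le C\rho\log(1/\rho). \tag{A.11}$$

Now let $\chi\in C_c^\infty(B_{2\rho};[0,1])$ equal 1 on $B_\rho$, with $|\nabla\chi|\le C/\rho$ and $|D^2\chi|\le C/\rho^2$. The functions $a_j=\chi*d_j$ are supported in $B_3$. By (A.10), $|\chi*r_j|\le C\rho$. Thus

$$\nu_j(B(y,\rho))-C\rho\le|a_j(y)|\le\nu_j(B(y,2\rho))+C\rho.$$

Moreover, $|a_j(y)-a_{j-1}(y)|\le C\rho^{-2}\int_{B(y,2\rho)}m_j$. Since $a_0=0$, Fubini's theorem gives

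$$\int\max_ja_j^2\le\sum_j\int|a_j-a_{j-1}|\,\big(|a_j|+|a_{j-1}|\big)\le C\mathcal I+C\rho.$$

The lemma follows from (A.11). ∎

We can now prove that $u(0)\le C$ under (A.2). Put $\rho=h^{1/3}$, with $h$ so small that $101h<\rho\le1/2$. Fix $\eta\in C_c^\infty(B_2;[0,1])$ equal to 1 on $B_{3/2}$, and set

$$M^k=\eta^2\phi_kA,\qquad\nu^k=\eta^2G_k.$$

The fields $M^k$ lie between $0$ and $2I$ and are nonincreasing in $k$. By (A.9), the measures $\nu^k$ have mass at most $C$. Apply (A.8) to $\eta^2\zeta$, and bound the gradient term by (A.7), (A.9) and the Cauchy–Schwarz inequality. The result is

$$\Big|\int M^k:D^2\zeta-\int\zeta\,d\nu^k\Big|\le C\|\zeta\|_{W^{1,1}(B_2)}+\epsilon_k\|\zeta\|_{C^1(\overline B_2)},\qquad\epsilon_k=2^{-k}+C\Big(\int_{B_2}\omega_k\Big)^{1/2}.$$

Call $k$ *good* if $\epsilon_k\le\rho^2$. Since $\sum_k\omega_k\le4$, we have $\sum_k\epsilon_k^2\le C$. Hence at most $C\rho^{-4}$ indices are not good.

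By part 3 of Lemma A.3, every $x\in B_1$ with $u(x)\ge1$ satisfies $\nu^k(\overline B(x,101h))\ge c_0$ for some $k$. Lemma A.4 applies to any finite set of good indices, listed in decreasing order. So the points that satisfy this inequality with a good index form a set of area at most $C\rho\log(1/\rho)$. Any single index accounts for an area of at most $Ch^2$, because $\int\nu^k(\overline B(x,101h))\,dx\le Ch^2$. Altogether,

$$|B_1\cap\{u\ge1\}|\le C\rho\log(1/\rho)+Ch^2\rho^{-4}\le Ch^{1/3}\log(1/h).$$

Insert this bound in (A.9), with a cutoff supported in $B_1$ and equal to 1 on $B_{1/2}$. We obtain

$$G_k(B_{1/2})\le C\big(h^{1/3}\log(1/h)+2^{-k}\big)\qquad\forall k\ge0.$$

Neither $C$ nor $c_0$ depends on $h$. We may therefore fix $h$ and $j$, depending only on $\beta$, so that the right-hand side is less than $c_0$ for all $k\ge j$. Part 3 of Lemma A.3 then gives $u(0)<4^j$. Theorem 3.1 follows with $L_0=4/h$. ∎

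## REFERENCES

[1] L. Ambrosio, S. Aziznejad, C. Brena, and M. Unser, *Linear inverse problems with Hessian–Schatten total variation*, arXiv:2210.04077, 2022.

[2] L. Ambrosio, C. Brena, and S. Conti, *Functions with bounded Hessian–Schatten variation: Density, variational and extremality properties*, arXiv:2302.12554, 2023.

[3] P. Auquiert, O. Gibaru, and E. Nyiri, *On the cubic $L_1$ spline interpolant to the Heaviside function*, Numer. Algorithms, 46 (2007), pp. 321–332.

[4] H. Brezis and A. C. Ponce, *Kato's inequality when $\Delta u$ is a measure*, C. R. Math. Acad. Sci. Paris, 338 (2004), pp. 599–604.

[5] M. Burger, Y. Korolev, S. Parisotto, and C.-B. Schönlieb, *Total variation regularisation with spatially variable Lipschitz constraints*, arXiv:1912.02768, 2019.

[6] H. Cheng, S.-C. Fang, and J. E. Lavery, *Shape-preserving properties of univariate cubic $L_1$ splines*, J. Comput. Appl. Math., 174 (2005), pp. 361–382.

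[7] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, and T. Tao, *Global existence and scattering for rough solutions of a nonlinear Schrödinger equation on $\mathbb R^3$*, Comm. Pure Appl. Math., 57 (2004), pp. 987–1014.

[8] F. Demengel, *Fonctions à hessien borné*, Ann. Inst. Fourier (Grenoble), 34 (1984), pp. 155–190.

[9] V. Dobrev, J.-L. Guermond, and B. Popov, *Surface reconstruction and image enhancement via $L^1$-minimization*, SIAM J. Sci. Comput., 32 (2010), pp. 1591–1616.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[11] M.-J. Lai, *The convergence of three $L_1$ spline methods for scattered data interpolation and fitting*, J. Approx. Theory, 145 (2007), pp. 196–211.

[12] J. E. Lavery, *Univariate cubic $L_p$ splines and shape-preserving, multiscale interpolation by univariate cubic $L_1$ splines*, Comput. Aided Geom. Design, 17 (2000), pp. 319–336.

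[13] J. E. Lavery, *Shape-preserving, multiscale interpolation by bi- and multivariate cubic $L_1$ splines*, Comput. Aided Geom. Design, 18 (2001), pp. 321–343.

[14] S. Lefkimmiatis, J. P. Ward, and M. Unser, *Hessian Schatten-norm regularization for linear inverse problems*, IEEE Trans. Image Process., 22 (2013), pp. 1873–1888.

[15] E. Nyiri, O. Gibaru, and P. Auquiert, *Nonlinear $L_1C^1$ interpolation: Application to images*, in Curves and Surfaces, Springer, Berlin, 2012.

[16] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal., 27 (1996), pp. 1055–1074.
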